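# Climbing Principal Directions: A Fourth-Power Lower Bound for Muon in Principal-Random Subspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

DRAM (Bai et al., 2026) runs Muon on an $m\times n$ matrix inside a subspace spanned by $r$ leading singular directions of a stochastic gradient and $q$ random directions. Its sample-complexity guarantee grows like $(m/q)^4$, whereas full Muon needs only a factor $m$. In this paper, we show that no analysis and no tuning can remove the fourth power. Let $r\ge2$ and $k=r+q\le m/2$. For small $\varepsilon$ and sufficiently wide matrices, DRAM needs $\Omega(r(m/q)^4L\Delta\sigma^2\varepsilon^{-4})$ samples in the worst case to reach nuclear-norm stationarity $\varepsilon$. Here $L$ is the operator-norm smoothness, $\Delta$ the initial gap and $\sigma^2$ the noise variance. The bound holds for every prescribed sequence of positive stepsizes, every momentum parameter and every block length. In our construction, unbiased noise drives the principal directions uphill as fast as the other directions can descend. Under a fixed bound on the noise covariance, we prove a matching upper bound when $r\ge q^2/m$. Under the same bound, an even split of the rank is worse than a purely random subspace by a factor $\Omega(m/k)$, and a scalar gate on the principal update recovers our random-subspace guarantee. We also determine the rate of DRAM's hard-switch schedules up to constants, and that of its default linear schedule up to logarithms.

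## 1 Introduction

Muon (Jordan et al., 2024) updates a weight matrix by the matrix sign of a momentum buffer. The buffer is as large as the weights, and subspace methods shrink it by keeping only a rank-$k$ projection. Leading singular directions of a stochastic gradient are a natural choice of subspace (Zhao et al., 2024), but noise can capture them and prevent convergence (He et al., 2025).

Bai et al. (2026) resolve this with DRAM, which adds $q$ random directions to $r$ principal ones. With coverage factor $\delta=q/(m-r)$, they prove that $O(k\delta^{-4}L\Delta\sigma^2\varepsilon^{-4})$ samples suffice for small $\varepsilon$. Their default schedule starts at $q=1$, so its guarantee carries a factor $km^4$. The corresponding factor for full Muon is $m$ (Hübler et al., 2026; Tao et al., 2026). This leads to the question: *is the fourth power of the coverage factor lost in the proof, or in the algorithm?*

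We show that it is lost in the algorithm. One might expect a principal direction captured by noise to be merely wasted. However, the matrix sign gives it a full-length step, and we construct an objective on which such steps raise the loss steadily, however the momentum is tuned. The random directions must then repay this increase while capturing only about a $q/m$ fraction of the gradient's nuclear norm.

Table 1 compares the resulting rates with the earlier guarantee. For $k\le m/2$ and large horizons, our contributions are the following:

- We prove a lower bound of order $r(m/q)^4L\Delta\sigma^2\varepsilon^{-4}$ for $r\ge2$, under any prescribed tuning and any rule for choosing the complementary directions. The matrix width in the construction grows with the horizon.
- We show that the guarantee of Bai et al. is tight for the even split and for their hard-switch schedules. For their linear schedule, it can be improved by a factor $k^3/\log^3k$, and by no more than $k^3$, up to constants.
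- Under a fixed covariance bound, we obtain the exact order for every fixed allocation with $r\ge\max\{2,q^2/m\}$, and separate the even split from the random subspace by a factor $\Omega(m/k)$.
- Under the same bound, we show that gating the principal update improves the even split by a factor $\Omega(m/k)$ with the same storage.

**Table 1.** Order of the worst-case coefficient of $L\Delta\sigma^2\varepsilon^{-4}$, for $4\le k\le m/2$ and unrestricted width. Entries marked † use the covariance bound of Assumption 3. The others need only bounded variance.

| Allocation | Bai et al. | Upper bound here | Lower bound here |
|---|---|---|---|
| Fixed, $r\ge\max\{2,q^2/m\}$ | $km^4/q^4$ | $rm^4/q^4$ † | $rm^4/q^4$ |
| Even split, $r=q$ | $m^4/k^3$ | $m^4/k^3$ | $m^4/k^3$ |
| Hard switch | $km^4$ | $km^4$ | $km^4$ |
| Linear (default) | $km^4$ | $m^4\log^3k/k^2$ | $m^4/k^2$ |
| Random only | $m^4/k^3$ | $m^3/k^2$ † | – |
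| Even split with gate | – | $m^3/k^2$ † | – |

## 2 Related Work

We discuss guarantees for subspace methods, and then the lower bounds closest to ours.

### 2.1 Subspace Methods

GaLore (Zhao et al., 2024) projects onto principal directions, and GoLore (He et al., 2025) obtains stochastic convergence with random ones. For Muon, convergence has been secured through occasional full-rank updates (Pan et al., 2025), residual corrections (Yang et al., 2026) and principal-random subspaces (Bai et al., 2026). Our upper bounds refine the blockwise analysis of Bai et al., and reuse their coverage identity and summation by parts. The gate is a form of non-Euclidean clipping (Pethick et al., 2025), applied to the principal part alone.

### 2.2 Lower Bounds

The order $\varepsilon^{-4}$ is optimal in smooth stochastic nonconvex optimization (Arjevani et al., 2023). In operator-norm geometry, Hübler et al. (2026) and Zhang & Lin (2026a) study the unavoidable dimension dependence, which is linear in $m$. Tao et al. (2026) give tight bounds for constant-parameter Muon in fixed dimension, and Zhang & Lin (2026b) prove a slowdown caused by row normalization. These results do not involve a subspace, and we know of no earlier lower bound in terms of DRAM's coverage factor.

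The closest technique is due to Drori & Shamir (2020), who study SGD. We take three ideas from them: symmetric noise in a fresh coordinate at each step, an even potential in each coordinate, and a final modification that bounds the objective below. Their potentials rise between consecutive iterates and are flat at the iterates. For normalized steps of length $\eta$, this gives a slope of order $\eta$, which is $T^{-3/4}$ under the usual tuning for $T$ steps. We need slope $T^{-1/4}$. Our potentials must therefore rise over many steps, while their gradients enter the momentum and oppose the motion. We also use the known fact that skewed noise biases sign and normalized updates (Karimireddy et al., 2019; Cutkosky & Mehta, 2020).

## 3 Method

This section describes the algorithm, the ascent mechanism and the gate, and then states the bounds. Throughout, $c$ and $C$ denote positive absolute constants. All proofs are in Appendix A.

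### 3.1 Muon in Principal-Random Subspaces

We minimize $F(X)=\mathbb E_\xi f(X;\xi)$ over $X\in\mathbb R^{m\times n}$ with $m\le n$, starting from $X_0=0$. Step $t$ observes $G_t=\nabla f(X_t;\xi_t)$, where the $\xi_t$ are i.i.d. The $T$ steps form $S=\lceil T/\tau\rceil$ blocks of length $\tau$, the last possibly shorter.

In block $s$, the matrix $R_s$ holds $r_s$ leading left singular vectors of $G_{s\tau}$. The matrix $P_s$ is a uniformly random orthonormal $q_s$-frame orthogonal to $R_s$. With $B_s=[R_s\ P_s]$, $\beta\in(0,1]$ and $\lambda=1-\beta$, DRAM performs

$$
H_t=\beta\sum_{i=s\tau}^{t}\lambda^{t-i}B_s^\top G_i,\qquad X_{t+1}=X_t-\eta_tB_s\operatorname{msign}(H_t).\tag{1}
$$

Here $\operatorname{msign}$ is the exact polar factor from the compact SVD, and $0^0=1$. A *tuning* is a deterministic choice of $\tau$, $\beta$ and $\eta_0,\dots,\eta_{T-1}>0$. The coverage factor is $\delta_s=q_s/(m-r_s)$.

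**Rank allocation.** Bai et al. use three kinds of schedule with $r_s+q_s=k$.

- A *fixed* allocation keeps $(r_s,q_s)=(r,q)$.
- A *hard switch* uses $(k-1,1)$ and then $(0,k)$. As in their experiments, the first phase covers at least a quarter of the steps.
- The *linear* schedule has $q_0=1$ and $q_s=\max\{\lfloor sk/(S-1)\rfloor,1\}$ for $s\ge1$.

### 3.2 Ascent along Principal Directions

Suppose a row lies in the principal subspace and its gradients occupy columns used by no other row. Then (1) acts on that row as normalized momentum with restarts:

$$
M_t=\sum_{i=s\tau}^t\lambda^{t-i}g_i,\qquad x_{t+1}=x_t-\eta_t\frac{M_t}{\|M_t\|},\qquad x_0=0,\tag{2}
$$

where $0/0=0$. Let $\theta_t=\sum_{i<t}\eta_i$, and let $e_0,\dots,e_{T-1}$ be the standard basis of $\mathbb R^T$. The following lemma makes two such rows climb in proportion to $\theta_t$.

**Lemma 1 (Ascent).** *Fix a tuning and $a,b,\ell>0$ with $a\le b/3200$, and let $p=144^{-2}$. There exist*

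- *a function $h:\mathbb R^T\to\mathbb R$ with $\ell$-Lipschitz gradient and $h(0)=0$, and*
- *independent two-valued random variables $g'_t$ with mean $2a$ and variance at most $4b^2/p$, satisfying $|g'_t|\ge b$ at block starts,*

*with the following properties. Let $x_t$ follow (2) with $g_t=\nabla h(x_t)-b\zeta_te_t$, for arbitrary signs $\zeta_t$. Let $y_t\in\mathbb R$ follow (2) with $g_t=g_t'$.*

*(i) The support of $x_t$ is exactly $\{0,\dots,t-1\}$. Moreover, $\|\nabla h(x_t)\|\le64a$, and $\nabla h(x_t)=0$ at block starts.*

*(ii) With probability at least $1/2$, for all $t\le T$ and all signs,*

$$
h(x_t)+2ay_t\ge a\theta_t-\frac{Ca^2}{\ell}\Big(\log^2(2T)+\frac{Ta^2}{b^2}\Big).
$$

The two rows cover different regimes. When the momentum averages few samples, skewed noise usually gives it the wrong sign, and $y_t$ climbs. When it averages many samples, the accumulated symmetric noise has enough inertia to carry $x_t$ up a hill placed in its path.

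**From rows to matrices.** We place $\lfloor r/2\rfloor$ such pairs in the noisiest rows, with total slope $\alpha$. In a separate set of noiseless rows we place a constant gradient with equal singular values and nuclear norm $\varepsilon$. Any $q$ complementary directions descend along it with slope $O(q\varepsilon/m)$. The two effects cancel when $\alpha\asymp q\varepsilon/m$. The main error term in Lemma 1 then totals $O(T\alpha^4/(rL\sigma^2))$, and the run cannot reach a stationary point until this is comparable to $\Delta$.

### 3.3 Gated Principal Updates

The construction exploits full-length principal steps taken when the principal momentum is small. To prevent them, split $H_t$ into the rows $H_t^R$ and $H_t^P$ belonging to $R_s$ and $P_s$, and use a threshold $\kappa>0$:

$$
X_{t+1}=X_t-\eta\big[\gamma_tR_s\operatorname{msign}(H^R_t)+P_s\operatorname{msign}(H^P_t)\big],\qquad \gamma_t=\min\{1,\|H_t^R\|_*/\kappa\}.\tag{3}
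$$

The stored matrices are the same as in (1). The principal step keeps its full length whenever $\|H_t^R\|_*\ge\kappa$.

### 3.4 Convergence Analysis

Fix $L,\Delta,\sigma>0$. An *instance* consists of $F$, $f$ and the law of $\xi$, subject to the following assumptions.

**Assumption 1.** $F(X_0)-\inf F\le\Delta$.

**Assumption 2.** $\|\nabla F(X)-\nabla F(Y)\|_*\le L\|X-Y\|_{\rm op}$ for all $X,Y$.

**Assumption 3.** There is a fixed $\Sigma\succeq0$ with $\operatorname{tr}\Sigma\le\sigma^2$ such that, at every $X$, the noise $Z=\nabla f(X;\xi)-\nabla F(X)$ satisfies $\mathbb EZ=0$ and $\mathbb EZZ^\top\preceq\Sigma$.

This covariance bound is also used by Tao et al. (2026). It implies the condition $\mathbb E\|Z\|_F^2\le\sigma^2$ of Bai et al., so our lower bound applies to their problem class.

**Theorem 1 (Lower bound).** *Let $2\le r\le k\le m/2$, $1\le q\le k$ and $n\ge kT+m$. Suppose*

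$$
0<\varepsilon\le c\min\Big\{\frac mq\Big(\frac{rL\Delta\sigma^2}{T}\Big)^{1/4},\ \sigma,\ \frac{\sqrt{L\Delta}}{\log(2T)}\Big\}.\tag{4}
$$

*For every tuning there is an instance on which update (1), with any ranks satisfying $r\le r_s\le k$ and $q_s\le q$, obeys*

$$
\Pr\Big[\min_{0\le t\le T}\|\nabla F(X_t)\|_*\ge\varepsilon\Big]\ge\frac12 .
$$

*This remains true if the ranks and the orthonormal frames $P_s\perp R_s$ are chosen by an arbitrary adaptive rule.*

For large $T$, the first term in (4) is the smallest. To state the upper bounds, write $\mathcal G_T=\frac1T\sum_{t<T}\mathbb E\|\nabla F(X_t)\|_*$.

**Theorem 2 (Upper bound).** *Let $\eta_t\equiv\eta$, $\tau\le T$ and $\beta=1/\tau$. Take a prescribed schedule with $q_s\ge1$ and nondecreasing $\delta_s$. If $A\ge\frac1S\sum_s\delta_s^{-1}$ and $\nu\ge\max_s(r_s+\delta_sq_s)$, then on every instance update (1) satisfies*

$$
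\mathcal G_T\le\frac{\Delta}{\delta_0\eta T}+CA\big(L\eta\tau+\sigma\sqrt{\nu/\tau}\big).
$$

*If the covariance bound is weakened to $\mathbb E\|Z\|_F^2\le\sigma^2$, the same holds for $\nu\ge\max_s(r_s+q_s)$.*

**Theorem 3 (Gated update).** *Fix $(r,q)$ with $q\ge1$ and $k=r+q\le m/2$, and let $\delta=q/(m-r)$. Let $\tau\le T$, $\beta=1/\tau$, $D=L\eta\tau+\sigma\sqrt{\delta q/\tau}$ and $\kappa=kD/(\delta q)$. On every instance, update (3) satisfies*

$$
\mathcal G_T\le\frac C\delta\Big(\frac{\Delta}{\eta T}+D\Big).
$$

For a given schedule, define the coefficient $\mathcal C_T$ by

$$
\inf_{\text{tuning}}\ \sup_{n,\ \text{instance}}\mathcal G_T=\Big(\frac{\mathcal C_T\,L\Delta\sigma^2}{T}\Big)^{1/4}.
$$

For (3), the tuning includes $\kappa$. This is the quantity in Table 1.

**Corollary 1.** *Let $4\le k\le m/2$, and let $T$ be sufficiently large in terms of $m,k,L,\Delta,\sigma$. The following hold with absolute constants.*

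*(a) A fixed allocation with $q\ge1$ and $r\ge\max\{2,q^2/m\}$ has $\mathcal C_T=\Theta(rm^4/q^4)$.*

*(b) A hard switch has $\mathcal C_T=\Theta(km^4)$.*

*(c) The linear schedule has $cm^4/k^2\le\mathcal C_T\le Cm^4\log^3k/k^2$.*

*(d) The allocation $(0,k)$ has $\mathcal C_T=O(m^3/k^2)$. The gated update with a fixed allocation and $q\ge1$ has $\mathcal C_T=O(m^3/q^2)$.*

**Remark.** By (a) and (d), replacing just two random directions by principal ones costs a factor $\Omega(m/k^2)$ when $k\le\sqrt m$. Plain SGD, which stores no state, has coefficient $O(m^2)$, by Ghadimi & Lan (2013) and $\|\cdot\|_*\le\sqrt m\|\cdot\|_F$. In the worst case, the linear schedule is therefore slower than SGD by a factor $\Omega((m/k)^2)$.

## 4 Conclusion

With at least two principal directions and rank at most $m/2$, the fourth power of the coverage factor in DRAM's stochastic guarantee is necessary. Its cause is that normalized steps along noisy principal directions can climb. Under a fixed covariance bound, a gate reduces the fourth power to at most the third.

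The hard instances depend on the tuning and have width growing with $T$. They rule out better width-independent guarantees, and do not contradict the empirical gains reported for DRAM. The exact order for $r<\max\{2,q^2/m\}$, and the worst case for square matrices, remain open.

## A Detailed Analysis

### A.1 Parameter Choices and Windows

In the setting of Lemma 1, let

$$
N=\Big\lfloor\Big(\frac b{3200a}\Big)^2\Big\rfloor\ge1,\qquad K=\min\{N,\lfloor1/\beta\rfloor\},\qquad w=\frac{1024a}{\ell}.
$$

Since $\beta\le1/K$ and $K\le N$,

$$
\lambda^i\ge1/\mathrm e\quad(0\le i<K),\qquad 64a\sqrt K\le b/50.\tag{5}
$$

The *age* of step $t$ in block $s$ is $t-s\tau$. Cut each block into consecutive *windows* of lengths $\min\{2^i,K\}$ for $i=0,1,\dots$, truncating the last. A window $\{t_0,\dots,t_1-1\}$ corresponds to the interval $[\theta_{t_0},\theta_{t_1}]$. Let $d(\theta)$ be the distance from $\theta$ to the nearest endpoint of such an interval, and define

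$$
\varphi(\theta)=\min\{64a,\ \ell d(\theta)/16\},\qquad
\hat\eta_t=\text{length of }\{\theta\in[\theta_t,\theta_{t+1}]:d(\theta)<w\}.
$$

Then $\varphi=64a$ wherever $d\ge w$. Also $\hat\eta_t\le\eta_t$, and the $\hat\eta_t$ in any one window sum to at most $2w$.

We need two counts. Call the $i$-th window of a block *short* if $2^i<K$. A block has at most $\log_2T+1$ short windows, and only the last of them can contain an age of $K$ or more. Hence any $K$ consecutive steps of a block meet at most $\log_2T+3$ windows. If all their ages are at least $K$, they meet at most three.

### A.2 Supporting Lemmas

**Lemma 2 (Symmetric noise).** *There is a function $h$ with $\ell$-Lipschitz gradient and $h(0)=0$ such that, for all signs, Lemma 1(i) holds and*

$$h(x_{t+1})-h(x_t)\ge4a(\eta_t-\hat\eta_t).$$

*Proof.* We first construct a path and a force along it, and then show that the force is a gradient.

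**The momentum.** For $t$ in a window starting at $t_0$, define

$$
v_t=\lambda v_{t-1}+be_t-\varphi(\theta_t)u,\qquad u=v_{t_0}/\|v_{t_0}\|,
$$

where $v_{t-1}$ is replaced by $0$ at block starts. This is well defined, because $\varphi(\theta_{t_0})=0$ and coordinate $t_0$ of $v_{t_0}$ equals $b$. The vector $u$ is supported on coordinates at most $t_0$. Within the window,

$$
v_t=\mu_tu+b\sum_{t_0<i\le t}\lambda^{t-i}e_i,\qquad \mu_{t_0}=\|v_{t_0}\|,\qquad\mu_t=\lambda\mu_{t-1}-\varphi(\theta_t).\tag{6}
$$

Let $J\le K$ be the length of the window. We claim that $\|v_{t_0}\|\ge b\sqrt J/4$. For the first window of a block, $J=1$ and $\|v_{t_0}\|=b$. Otherwise, the preceding window has length $J'\in[J/2,K]$. By (6) for that window, each coordinate $i\in(t_0-J',t_0]$ of $v_{t_0}$ equals $b\lambda^{t_0-i}\ge b/\mathrm e$. The claim follows since $\sqrt2\,\mathrm e<4$.

By (5),

$$
\mu_t\ge\frac{b\sqrt J}{4\mathrm e}-64aJ\ge b\sqrt J\Big(\frac1{4\mathrm e}-\frac1{50}\Big)\ge\frac{b\sqrt J}{15}.
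$$

Induction over windows now shows that all $v_t$ and $u$ have nonnegative coordinates. The second term of $v_t$ in (6) is orthogonal to $u$ and has norm at most $b\sqrt J$. Therefore

$$
\mu_t/\|v_t\|\ge1/16.\tag{7}
$$

**The potential.** Let $z$ be the piecewise linear path with $z(0)=0$ and $z'=v_t/\|v_t\|$ on $(\theta_t,\theta_{t+1})$. On each window put $\Phi(\theta)=\varphi(\theta)u$. This function is piecewise linear and vanishes at window endpoints, so it is continuous.

For $i\le t_0$, (6) and (7) give $|\Phi_i'|\le\ell u_i/16\le\ell z_i'$ almost everywhere. For $i>t_0$, we have $\Phi_i'=0\le\ell z_i'$. Since $z_i$ is nondecreasing, integration yields

$$
|\Phi_i(\theta)-\Phi_i(\theta')|\le\ell\,|z_i(\theta)-z_i(\theta')|\qquad\text{for all }\theta,\theta'\in[0,\theta_T].
$$

Thus $\Phi_i=\psi_i\circ z_i$ for an $\ell$-Lipschitz function $\psi_i$ on $[0,z_i(\theta_T)]$ that vanishes at both ends. Extend $\psi_i$ by zero to the right, and then to an odd function on $\mathbb R$. Define

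$$
h(x)=\sum_{i=0}^{T-1}\int_0^{\langle x,e_i\rangle}\psi_i .
$$

This function has an $\ell$-Lipschitz gradient and is even in each coordinate. It satisfies $\nabla h(\zeta\odot z(\theta))=\zeta\odot\Phi(\theta)$ for every sign vector $\zeta$, where $\odot$ is the entrywise product.

**The trajectory.** Induction in (2) gives $x_t=\zeta\odot z(\theta_t)$ and $M_t=-\zeta\odot v_t$. Coordinate $i$ of $v_t$ is zero for $t<i$, equals $b$ for $t=i$, and is nonnegative afterwards. Together with $\|\nabla h(x_t)\|=\varphi(\theta_t)$, this proves Lemma 1(i). Finally, (7) gives

$$
h(x_{t+1})-h(x_t)=\frac{\mu_t}{\|v_t\|}\int_{\theta_t}^{\theta_{t+1}}\varphi\ \ge\ 4a(\eta_t-\hat\eta_t).\qquad\square
$$

**Lemma 3 (Skewed noise).** *There are variables $g_t'$ with the distributional properties listed in Lemma 1 such that the following holds. Run (2) with $g_t=g'_t$, and call step $t$ bad if $M_t\ge0$. With probability at least $1/2$, for all $t\le T$,*

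$$
\sum_{t'<t,\ t'\text{ bad}}\hat\eta_{t'}\le\frac{\theta_t}4+Cw\log^2(2T)+\frac{6wT}N .
$$

*Proof.* Set $(b_t,p_t)=(b,p)$ at block starts and $(b_t,p_t)=(b/\sqrt K,\,p/K)$ elsewhere. For independent $\chi_t\sim\mathrm{Bernoulli}(p_t)$, let

$$
g_t'=-b_t+(2a+b_t)\chi_t/p_t .
$$

The mean is $2a$. Since $2a\le b_t$ by (5), the variance is at most $4b_t^2/p_t=4b^2/p$. At block starts, both values have magnitude at least $b$. At a step $t$ of age $j$,

$$
M_t\le-\frac b{\sqrt K}\sum_{i=0}^j\lambda^i+\frac{2b\sqrt K}p\sum_{i=s\tau}^t\lambda^{t-i}\chi_i.\tag{8}
$$

Call the step *old* if $j\ge K$ and $K=N$, and *young* otherwise.

**Old steps.** In a block of length $\tau'$, the old steps are covered by at most $\tau'/N$ runs of at most $N$ consecutive old steps. Each run meets at most three windows. So the $\hat\eta_t$ of all old steps sum to at most $6wT/N$.

**Young steps.** We claim that every young step satisfies

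$$
\mathbf 1\{t\text{ bad}\}\le\sum_{i=s\tau}^tc_{t,i}\chi_i,\qquad c_{t,i}=3p^{-1/2}\mathrm e^{-(t-i)/(4K)}.\tag{9}
$$

If $j<K$, a bad step requires some $\chi_i=1$, and every $c_{t,i}$ is at least $1$.

If $j\ge K$, then $K=\lfloor1/\beta\rfloor$, so $\lambda\le\mathrm e^{-1/(2K)}$. The first sum in (8) is at least $K/\mathrm e$ by (5). A bad step therefore has $(2\mathrm e/p)\sum_i\lambda^{t-i}\chi_i\ge1$. Taking square roots and using their subadditivity proves (9).

The right side of (9) has expectation at most

$$
3p^{-1/2}\Big(p+\frac pK(4K+1)\Big)\le18\sqrt p=\frac18 .
$$

Fix $t$. Multiply (9) for step $t'$ by $\hat\eta_{t'}$, and sum over young $t'<t$. The right side becomes $\sum_iW_i\chi_i$, with deterministic $W_i\ge0$ and $\sum_iW_ip_i\le\theta_t/8$. Grouping the steps from $i$ to the end of its block into runs of length $K$ gives

$$
W_i\le3p^{-1/2}\cdot2w(\log_2T+3)\sum_{l\ge0}\mathrm e^{-l/4}=:W\le Cw\log(2T).
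$$

Since $\mathrm e^x\le1+2x$ on $[0,1]$, independence implies $\mathbb E\exp(\sum_iW_i\chi_i/W)\le\exp(\theta_t/(4W))$. By Markov's inequality,

$$
\Pr\Big[\sum_iW_i\chi_i>\theta_t/4+W\log(2T)\Big]\le\frac1{2T}.
$$

A union bound over $t=1,\dots,T$ completes the proof. $\square$

The next lemma bounds an objective below without changing it along the run. It plays the role of Lemma 1 of Drori & Shamir (2020), and its proof uses the double envelope of Lasry & Lions (1986).

**Lemma 4 (Smooth floor).** *Let $\Psi$ have a $\Lambda$-Lipschitz gradient on a Euclidean space. There is a function $\widetilde\Psi\ge0$ with a $6\Lambda$-Lipschitz gradient that equals $\Psi$ on the open set $\{\Psi>\|\nabla\Psi\|^2/(4\Lambda)\}$.*

*Proof.* By scaling, take $\Lambda=1$. With $\Psi_+=\max\{\Psi,0\}$, define

$$
\Psi^\sharp(y)=\sup_v\{\Psi_+(y+v)-\|v\|^2\},\qquad\widetilde\Psi(x)=\inf_y\{\Psi^\sharp(y)+\|x-y\|^2\}.
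$$

Smoothness makes $\Psi^\sharp$ finite, and the choice $v=x-y$ shows that $\widetilde\Psi\ge\Psi_+$.

Each function $y\mapsto\Psi_+(y+v)+\|y\|^2/2$ is convex. Hence $g=\Psi^\sharp+\|\cdot\|^2$ is $1$-strongly convex, and its conjugate $g^*$ has a $1$-Lipschitz gradient. Since $\widetilde\Psi(x)=\|x\|^2-g^*(2x)$, the gradient of $\widetilde\Psi$ is $6$-Lipschitz.

Now let $\Psi(x)>\|\nabla\Psi(x)\|^2/4$, and put $y=x-\nabla\Psi(x)/2$. The concave function $\Psi-\|\cdot-y\|^2$ is stationary at $x$, and its value there is positive. Thus $\Psi^\sharp(y)=\Psi(x)-\|x-y\|^2$, which gives $\widetilde\Psi(x)\le\Psi(x)$. $\square$

### A.3 Proof of Lemma 1

Take $h$ and $g_t'$ from Lemmas 2 and 3. Only (ii) remains. At a step that is not bad, $y_t$ increases by $\eta_t$. At a bad step, it decreases by at most $\eta_t$. By Lemma 2, the increment of $h(x_t)+2ay_t$ is therefore at least

$$
2a\eta_t-4a\hat\eta_t\mathbf 1\{t\text{ bad}\}.
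$$

Sum over steps and apply Lemma 3. Substituting $w=1024a/\ell$ and $N\ge\frac12(b/(3200a))^2$ gives (ii). $\square$

### A.4 Proof of Theorem 1

Let $\rho=\lfloor r/2\rfloor\ge r/3$ and $\Lambda=L/18$, and set

$$
\alpha=\frac{q\varepsilon}{m-k},\qquad a=\frac\alpha\rho,\qquad\ell=\frac\Lambda\rho,\qquad b=\frac\sigma3\sqrt{\frac p\rho},\qquad b'=\frac\sigma3\sqrt{\frac pk}.
$$

We have $\alpha\le\varepsilon\le c\sigma$ and $m-k\ge k$. For small $c$, it follows that $a\le b/3200$ and

$$
b>b'>\varepsilon/(m-k).\tag{10}
$$

Apply Lemma 1 with these $a,b,\ell$.

**The objective.** Assign $T$ columns to each of the first $k$ rows and one column to each remaining row, with all columns distinct. Call the entries of a row in its assigned columns its *private entries*, and index them from zero.

For $1\le i\le\rho$, let $x^i(X)\in\mathbb R^T$ be the private entries of row $i$, and let $y^i(X)$ be private entry $0$ of row $\rho+i$. Let $V$ have a one at the private entry of each row $i>k$, and zeros elsewhere. Define

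$$
F_0(X)=\Delta+\sum_{i=1}^\rho\big(h(x^i)+2ay^i\big)+\frac{\varepsilon}{m-k}\langle V,X\rangle .
$$

The linear map

$$
\mathcal AX=\Big(\frac{x^1}{\sqrt\rho},\dots,\frac{x^\rho}{\sqrt\rho},\frac{y^1}{\sqrt\rho},\dots,\frac{y^\rho}{\sqrt\rho},\frac{\langle V,X\rangle}{m-k}\Big)
$$

satisfies $\|\mathcal AX\|^2\le3\|X\|_{\rm op}^2$. We have $F_0=\Psi\circ\mathcal A$, where $\nabla\Psi$ has Lipschitz constant $\rho\ell=\Lambda$. Put $F=\widetilde\Psi\circ\mathcal A$, with $\widetilde\Psi$ from Lemma 4. Then $F\ge0$, and Assumption 2 holds with constant $3\cdot6\Lambda=L$.

Suppose that

$$
F_0(X)\ge\Delta/2\qquad\text{and}\qquad\|\nabla h(x^i)\|\le64a\ \text{ for all }i.\tag{11}
$$

Then $\|\nabla\Psi(\mathcal AX)\|^2\le4100\alpha^2+\varepsilon^2<2\Lambda\Delta$ by (4), so $F=F_0$ near $X$. In particular $F(0)=\Delta$, and Assumption 1 holds.

**An auxiliary run.** A sample $\xi$ consists of a uniform sign $\zeta$ and an independent copy of $(g_0',\dots,g'_{T-1})$. Let $Z_t(\xi)$ be the mean-zero matrix with entries

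- $-b\zeta$ at private entry $t$ of each row $i\le\rho$;
- $g_t'-2a$ at each entry $y^i$;
- $b'\zeta$ at private entry $t$ of each row $2\rho<i\le k$;

and zeros elsewhere. Consider the run of (1) with $G_t=\nabla F_0(X_t)+Z_t(\xi_t)$. We show by induction over blocks that every pair $(x^i,y^i)$ follows the same trajectory $(x_t,y_t)$ of Lemma 1.

Every $G_t$ is supported on private entries, so its rows are orthogonal. At a block start, Lemma 1 shows that the first $2\rho$ rows have norm at least $b$. The next $k-2\rho$ rows have norm $b'$, and the rest have norm $\varepsilon/(m-k)$. Since $2\rho\le r_s\le k$, (10) implies that the range of $R_s$ contains the first $2\rho$ coordinate axes and lies in the span of the first $k$. This holds however ties are broken.

Thus $B_sB_s^\top=I_{2\rho}\oplus\Pi$ for an orthogonal projection $\Pi$. Each of the first $2\rho$ rows of $B_sH_t$ is then the unprojected momentum of that row, and is orthogonal to all other rows of $B_sH_t$. Since $B_s\operatorname{msign}(H_t)=\operatorname{msign}(B_sH_t)$, the update normalizes each of these rows separately. This is (2), which completes the induction.

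Moreover, $R_s^\top V=0$ and $\|V\|_{\rm op}=1$. For any admissible $P_s$,

$$
|\langle V,B_s\operatorname{msign}(H_t)\rangle|\le\|P_s^\top V\|_*\le q .
$$

The last term of $F_0(X_t)$ is therefore at least $-\alpha\theta_t$, which is cancelled by the gain $\rho a\theta_t$ from Lemma 1(ii). With probability at least $1/2$, for all $t\le T$,

$$
F_0(X_t)\ge\Delta-\frac{C\alpha^2}L\Big(\log^2(2T)+\frac{T\alpha^2}{r\sigma^2}\Big)\ge\frac\Delta2 .\tag{12}
$$

The last inequality uses $\alpha\le\min\{\varepsilon,2q\varepsilon/m\}$ and (4), with $c$ small.

**The sample losses.** The noise $Z_t$ depends on $t$. We now realize it by a single loss $f(X;\xi)$.

For each $t$, the possible values of $x_t$ form a finite set. These sets are pairwise disjoint by Lemma 1(i). Choose smooth cutoffs $\pi_t:\mathbb R^T\to[0,1]$ with disjoint compact supports, such that $\pi_t=1$ near the $t$-th set.

In the auxiliary run, the entries of $X_t$ at which $Z_t$ can be nonzero take values in a finite set $\mathcal Y$. Indeed, $y_t$ is a combination of the stepsizes with coefficients in $\{-1,0,1\}$. The other such entries are zero, because their columns vanish in all earlier gradients. By integrating narrow bumps, choose a smooth $\Xi:\mathbb R\to\mathbb R$ with $0\le\Xi'\le1$, with $\Xi'=1$ on $\mathcal Y$, and with $\sup|\Xi|$ as small as needed below. Applying $\Xi$ entrywise, define

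$$
f(X;\xi)=F(X)+\sum_{t<T}\pi_t(x^1(X))\,\langle Z_t(\xi),\Xi(X)\rangle .
$$

Then $\mathbb Ef=F$. At any $X$, at most one index $t$ contributes, and the gradient noise is

$$
Z=\pi_t\,Z_t\odot\Xi'(X)+\langle Z_t,\Xi(X)\rangle\,\nabla_X\pi_t .
$$

It has mean zero, and it equals $Z_t$ at the $t$-th auxiliary iterate. The second term is supported on the private entries of row $1$. The $Z_t$ are bounded, so this term has norm at most $b$ once $\sup|\Xi|$ is small enough.

The rows of $Z$ are orthogonal, so $\mathbb EZZ^\top$ is diagonal. Its entries on the four groups of rows are at most $4b^2$, $4b^2/p$, $b'^2$ and $0$. These bounds do not depend on $X$ and sum to at most $9\rho b^2/p=\sigma^2$. This proves Assumption 3.

**Conclusion.** Couple the run on $f$ with the auxiliary run by using the same randomness. On the event (12), every auxiliary iterate satisfies (11), so the two runs coincide by induction. The last $m-k$ rows of $\nabla F(X_t)$ are then those of $\varepsilon V/(m-k)$. Hence $\|\nabla F(X_t)\|_*\ge\varepsilon$ for all $t\le T$. $\square$

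### A.5 Proof of Theorem 2

Following Bai et al., extend the last block to length $\tau$. This only adds nonnegative terms to $T\mathcal G_T$, and $S\tau\le2T$. Fix block $s$, and write

$$
\bar G=\nabla F(X_{s\tau}),\qquad Q=I-R_sR_s^\top,\qquad\Delta_s=\mathbb E[F(X_{s\tau})-F(X_{(s+1)\tau})].
$$

Both (1) and (3) have the form $X_{t+1}=X_t-\eta U_t$ with $\|U_t\|_{\rm op}\le2$. Within the block, $\|\nabla F(X_t)-\bar G\|_*\le2L\eta\tau$. Summing the smoothness inequality over the block gives

$$
\sum_t\mathbb E\langle\bar G,U_t\rangle\le\Delta_s/\eta+6L\eta\tau^2.\tag{13}
$$

**Coverage.** Condition on everything before $P_s$ is drawn. Rotational invariance gives $\mathbb EP_sP_s^\top=\delta_sQ$ (Bai et al., 2026, Lemma 1), and hence $\mathbb EB_sB_s^\top\succeq\delta_sI$. Jensen's inequality then yields

$$
\mathbb E\|P_s^\top\bar G\|_*\ge\delta_s\mathbb E\|Q\bar G\|_*,\qquad\mathbb E\|B_s^\top\bar G\|_*\ge\delta_s\mathbb E\|\bar G\|_*.\tag{14}
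$$

**Tracking.** Let $Z_i=G_i-\nabla F(X_i)$. Clearly $\mathbb E\|R_s^\top Z_i\|_F^2\le\sigma^2$. We also have $\mathbb E\|P_s^\top Z_i\|_F^2\le\delta_s\sigma^2$. For $i=s\tau$, this follows by averaging over $P_s$. For $i>s\tau$, conditioning on the past bounds it by $\mathbb E\operatorname{tr}(P_s^\top\Sigma P_s)\le\delta_s\sigma^2$. This is the only use of the fixed matrix $\Sigma$. Without it we use the bound $\sigma^2$, which replaces $\delta_sq_s$ by $q_s$ below.

At age $j$, write $H_t=\omega_jB_s^\top\bar G+E_t$ with $\omega_j=1-\lambda^{j+1}$. Since $(j+1)/(2\tau)\le\omega_j\le1$,

$$
\sum_{j<\tau}\omega_j^{-1/2}\le3\tau,\qquad\sum_{j<\tau}\omega_j\ge\tau/4.\tag{15}
$$

The error $E_t$ is the sum of a drift term of nuclear norm at most $2\omega_jL\eta\tau$ and the noise term $\beta\sum_i\lambda^{t-i}B_s^\top Z_i$. In the Frobenius second moment of the noise term, cross terms vanish, because $B_s$ is determined before every sample of the block except the first. Also $\beta^2\sum_i\lambda^{2(t-i)}\le\omega_j/\tau$. Split $E_t$ into principal and random rows, and use $\|\cdot\|_*\le\sqrt{\operatorname{rank}}\,\|\cdot\|_F$ on the noise term of each. This gives

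$$
\begin{aligned}
(\mathbb E\|E_t^R\|_*^2)^{1/2}&\le2\omega_jL\eta\tau+\sigma\sqrt{r_s\omega_j/\tau},\\
(\mathbb E\|E_t^P\|_*^2)^{1/2}&\le2\omega_jL\eta\tau+\sigma\sqrt{\delta_sq_s\omega_j/\tau}.
\end{aligned}\tag{16}
$$

**Descent.** For any matrices $Y$ and $E$, norm duality gives

$$
\langle Y,\operatorname{msign}(Y+E)\rangle\ge\|Y+E\|_*-\|E\|_*\ge\|Y\|_*-2\|E\|_*.\tag{17}
$$

For update (1), it follows that $\langle\bar G,U_t\rangle\ge\|B_s^\top\bar G\|_*-2\|E_t\|_*/\omega_j$. Combining this with (13)–(16) and the drift bound, we obtain

$$
\delta_s\sum_t\mathbb E\|\nabla F(X_t)\|_*\le\Delta_s/\eta+C\tau\big(L\eta\tau+\sigma\sqrt{\nu/\tau}\big).
$$

Since $1/\delta_s$ is nonincreasing, summation by parts gives $\sum_s\Delta_s/\delta_s\le\Delta/\delta_0$. Dividing the last display by $\delta_sT$ and summing over $s$ proves the theorem. $\square$

### A.6 Proof of Theorem 3

Inequalities (13)–(17) also hold for update (3). For its random part, they give

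$$
\sum_t\mathbb E\langle P_s^\top\bar G,\operatorname{msign}(H_t^P)\rangle\ge\delta\tau\,\mathbb E\|Q\bar G\|_*-C\tau D.\tag{18}
$$

For the principal part, let

$$
x=\|H_t^R\|_*,\qquad y=\|E_t^R\|_*,\qquad I_t=\gamma_t\langle R_s^\top\bar G,\operatorname{msign}(H_t^R)\rangle .
$$

By (17), $I_t\ge\gamma_t(x-y)/\omega_j$. Since $\gamma_t\kappa\le x$, Young's inequality gives $\gamma_ty\le\gamma_tx/2+y^2/(2\kappa)$. Since $\delta\omega_j\le1$, we also have

$$
\gamma_tx=\min\{x,x^2/\kappa\}\ge\delta\omega_jx-(\delta\omega_j)^2\kappa/4 .
$$

Therefore

$$
I_t\ge\frac{\delta x}2-\frac{\delta^2\kappa}8-\frac{y^2}{2\kappa\omega_j}\ge\frac{\delta\omega_j}2\|R_s^\top\bar G\|_*-\frac{\delta^2\kappa}4-\frac{y^2}{\kappa\omega_j}.
$$

The last step uses $x\ge\omega_j\|R_s^\top\bar G\|_*-y$ and $\delta y/2\le\delta^2\kappa/8+y^2/(2\kappa)$.

The choice of $\kappa$ gives $\delta^2\kappa=kD/(m-r)\le D$. By (16), it also gives

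$$
\frac{\mathbb Ey^2}{\kappa\omega_j}\le\frac{8(L\eta\tau)^2+2r\sigma^2/\tau}{\kappa}\le8D .
$$

Hence $\sum_t\mathbb EI_t\ge\frac{\delta\tau}8\mathbb E\|R_s^\top\bar G\|_*-9\tau D$ by (15). Add (18), and use $\|\bar G\|_*\le\|R_s^\top\bar G\|_*+\|Q\bar G\|_*$, (13) and the drift bound. We obtain

$$
\frac\delta8\sum_t\mathbb E\|\nabla F(X_t)\|_*\le\Delta_s/\eta+C\tau D .
$$

Summing over blocks completes the proof. $\square$

### A.7 Proof of Corollary 1

**Upper bounds.** In Theorem 2, set

$$
\Delta'=\frac{\Delta}{\delta_0A},\qquad\tau=\Big\lceil\sigma\sqrt{\frac{\nu T}{L\Delta'}}\Big\rceil,\qquad\eta=\sqrt{\frac{\Delta'}{L\tau T}} .
$$

The values of $A$ and $\nu$ below do not depend on $T$ or $\tau$. For large $T$ we therefore have $\tau\le T$ and $S\ge k$, and Theorem 2 gives

$$
\mathcal C_T\le C\nu A^3/\delta_0.\tag{19}
$$

All the schedules have nondecreasing $\delta_s$, with $q_s/m\le\delta_s\le2q_s/m$.

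- For (a), take $A=1/\delta$ and $\nu=3r$.
- For (b), take $A=m$ and $\nu=k$.
- For the allocation $(0,k)$ in (d), take $A=m/k$ and $\nu=k^2/m$.
- For the gated update, use the same tuning with $A=1/\delta$ and $\nu=\delta q$ in Theorem 3. This gives $\mathcal C_T\le Cq\delta^{-3}\le Cm^3/q^2$.

For (c), we have $q_s\ge\frac12\max\{1,sk/S\}$. Since $S\ge k$,

$$
\frac1S\sum_s\delta_s^{-1}\le2m\Big(\frac1S+\int_0^1\min\Big\{1,\frac1{kx}\Big\}dx\Big)\le\frac{2m(2+\log k)}k .
$$

Use this value of $A$ in (19), with $\nu=k$ and $\delta_0\ge1/m$.

**Lower bounds.** Fix any tuning. Suppose its first $T'$ steps use the allocation $(r,q)$, where $r\ge2$. Apply Theorem 1 with horizon $T'$. The resulting instance satisfies the assumptions everywhere, and later steps contribute nonnegative terms. For large $T'$, uniformly over tunings,

$$
\mathcal G_T\ge c\,\frac{T'}T\cdot\frac mq\Big(\frac{rL\Delta\sigma^2}{T'}\Big)^{1/4},\qquad\text{so}\qquad\mathcal C_T\ge c\Big(\frac{T'}T\Big)^3\frac{rm^4}{q^4}.
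$$

For (a), take $T'=T$. For (b), take $T'=\lceil T/4\rceil$ and $(r,q)=(k-1,1)$.

For (c), take $T'=\lceil T/k\rceil$. A step $t<T'$ lies in a block $s<S/k$. Either $s=0$, or $sk/(S-1)<S/(S-1)\le2$. In both cases $q_s=1$ and $r_s=k-1$, which gives $\mathcal C_T\ge cm^4/k^2$. $\square$
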